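\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf I}
\newcommand{\tran}{^{\mathsf T}}

\title{\textbf{Short proofs for the matrix factorization analysis of the\\ Learned Iterative Soft Thresholding Algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trained versions of the Iterative Soft Thresholding Algorithm (ISTA) compute good sparse codes in a few steps.
Moreau and Bruna explained this through a factorization of the Gram matrix of the dictionary.
Their main theorem bounds the error of the associated splitting scheme, and its proof uses subdifferential calculus for differences of convex functions.

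In this paper we obtain the bound by writing the definition of a minimizer at two test points.
No subgradient, strong convexity or auxiliary lemma is needed.
The published inequality is false as printed, because of one sign and one index.
We prove it with these two corrections and no added hypothesis, and we show that it fails if either correction is omitted.
We also give a short proof of their second theorem, the acceleration certificate for generic dictionaries.
There, one matrix square root replaces the perturbation analysis and gives a non-asymptotic gain.
\end{abstract}

\section{Introduction}

Sparse coding represents a signal $x\in\R^n$ with a few columns of a dictionary $D\in\R^{n\times m}$.
Given $\lambda>0$, one looks for
\begin{equation}\label{eq:lasso}
z^*\in\arg\min_z F(z),\qquad F(z)=\tfrac12\|x-Dz\|_2^2+\lambda\|z\|_1 .
\end{equation}
ISTA reaches an error $O(1/k)$ on this problem after $k$ steps \citep{BT09}.
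\citet{GL10} observed that its first steps become much more effective when their parameters are learned, and the resulting network is known as LISTA.

\citet{MB17a,MB17b} relate this effect to factorizations $A\tran SA$ of the Gram matrix $B=D\tran D$, in which $S$ is diagonal and $A$ almost preserves the $\ell_1$ norm.
Their main theorem bounds $F(z_k)-F(z^*)$ when a different factorization may be used at each step \citep[Section~2.2]{MB17b}.
The proof starts from a separate one-step proposition.
That proposition integrates a derivative of $F$ along a segment, defines the subgradient of a non-convex function through limits of infimal convolutions, and subtracts subdifferentials.
Their second theorem says when a matrix close to the identity is preferable to the identity for a random dictionary \citep[Section~3.3]{MB17b}.
It relies on five propositions and two lemmas, which involve almost unitary matrices, a greedy choice of columns and moments of the $\chi$ distribution.
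We know of no other proof of either result.

Short arguments exist for neighbouring problems.
\citet{BT09} compare each iterate with the optimum and with the previous iterate, giving the second comparison a weight equal to the step number.
\citet{BG19} present this weighting as a potential function; see also \citet{LSY22} for ISTA, and \citet{BUGDT26} for a computer search for simple potentials.
\citet{Mai13} studies general surrogates through their difference with the objective, and uses the classical device of differentiating this difference along a segment.
\citet{SLB11} allow errors in the proximal step and, for the basic method on convex problems, bound the cost of the averaged iterate.
These results do not contain the theorem of Moreau and Bruna, which concerns the last iterate of a scheme whose surrogate error is neither smooth nor convex and changes at every step.

Our proof of the main theorem borrows the weights of Beck and Teboulle and the segment device.
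The simplification is that nothing else is needed.
The non-convex term enters only through a difference quotient, which its local Lipschitz constant bounds by definition, so the whole subdifferential argument disappears.
For the certificate we take a different route from the original one and use the matrix $((1-t)\I+tB)^{1/2}$, whose residual is known exactly.
The matrix under the root is a linear shrinkage of $B$, familiar from covariance estimation \citep{LW04}.
We have not seen it used for this purpose.

Section~\ref{sec:rate} proves the convergence bound and compares it with the printed statement.
Section~\ref{sec:generic} proves the certificate.
Section~\ref{sec:examples} gives the two-dimensional examples that force the corrections.

\section{Convergence of Sparse Coding with Matrix Factorizations}
\label{sec:rate}

\subsection{The Splitting Scheme}

We first recall the scheme of Moreau and Bruna.
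Step $i$ uses a real unitary matrix $A_i$ and a positive definite diagonal matrix $S_i$.
With $E(z)=\frac12\|x-Dz\|_2^2$, the point $z_{i+1}$ minimizes
\begin{equation}\label{eq:surrogate}
E(z_i)+\nabla E(z_i)\tran(z-z_i)+\tfrac12(z-z_i)\tran A_i\tran S_iA_i(z-z_i)+\lambda\|A_iz\|_1 .
\end{equation}
Define the residual, its quadratic form and the distortion of the $\ell_1$ norm by
\[
R_i=A_i\tran S_iA_i-B,\qquad q_i(u)=u\tran R_iu,\qquad \delta_A(z)=\lambda(\|Az\|_1-\|z\|_1).
\]
As $E$ is quadratic with Hessian $B$, the function \eqref{eq:surrogate} equals $F+P_i$, where
\[
P_i(z)=\tfrac12q_i(z-z_i)+\delta_{A_i}(z).
\]
The local Lipschitz constant $L_A(z)$ is the infimum of the Euclidean Lipschitz constants of $\delta_A$ on neighbourhoods of $z$.
In particular,
\begin{equation}\label{eq:lip}
\limsup_{s\downarrow0}\frac{\delta_A(z+su)-\delta_A(z)}{s}\le L_A(z)\|u\|_2 .
\end{equation}
We use the abbreviations
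\[
v_i=z^*-z_i,\qquad d_i=z_{i+1}-z_i,\qquad L_i=L_{A_i}(z_{i+1}),\qquad
\Delta_i=\delta_{A_i}(z_{i+1})-\delta_{A_i}(z_i).
\]

\subsection{Non-asymptotic Bound}

\begin{theorem}[Moreau and Bruna, corrected]\label{thm:rate}
Assume that $R_i\succeq0$ for all $i$. Then, for every $k\ge1$,
\begin{equation}\label{eq:rate}
F(z_k)-F(z^*)\le\frac{q_0(v_0)+2L_0\|v_1\|_2}{2k}+\frac{\alpha-\beta}{2k},
\end{equation}
where
\[
\alpha=\sum_{i=1}^{k-1}\Big(2L_i\|v_{i+1}\|_2+v_i\tran(R_i-R_{i-1})v_i\Big),\qquad
\beta=\sum_{i=0}^{k-1}\Big((i+1)\,q_i(d_i)+2i\,\Delta_i\Big).
\]
\end{theorem}

\begin{proof}
Let $f_i=F(z_i)-F(z^*)$. Since $z_{i+1}$ minimizes $F+P_i$, every $w$ satisfies
\[
F(z_{i+1})-F(w)\le P_i(w)-P_i(z_{i+1}).
\]
For $w=z_i$, this reads
\begin{equation}\label{eq:first}
2(f_{i+1}-f_i)\le-q_i(d_i)-2\Delta_i .
\end{equation}
For $w=z_{i+1}+sv_{i+1}$ with $0<s\le1$, convexity of $F$ gives $F(z_{i+1})-F(w)\ge sf_{i+1}$.
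Divide by $s$ and let $s\downarrow0$. By \eqref{eq:lip}, $f_{i+1}\le d_i\tran R_iv_{i+1}+L_i\|v_{i+1}\|_2$.
Since $v_i=d_i+v_{i+1}$, this is
\begin{equation}\label{eq:second}
2f_{i+1}\le q_i(v_i)-q_i(v_{i+1})-q_i(d_i)+2L_i\|v_{i+1}\|_2 .
\end{equation}
Add $i$ times \eqref{eq:first} to \eqref{eq:second} and sum over $0\le i<k$.
The left sides $2(i+1)f_{i+1}-2if_i$ telescope, and we get
\[
2kf_k\le q_0(v_0)+2L_0\|v_1\|_2+\alpha-\beta-q_{k-1}(v_k).
\]
Finally, $q_{k-1}(v_k)\ge0$.
\end{proof}

\paragraph{Remark}
ISTA is the case $A_i=\I$, $S_i=\|B\|\I$.
Then $\alpha=0$, $L_0=0$ and $\beta\ge0$, so \eqref{eq:rate} implies the usual bound $\|B\|\,\|z^*-z_0\|_2^2/(2k)$.

\medskip
The same specialization applies when only the first step is adapted.

\begin{corollary}\label{cor:one}
Suppose that $R_0\succeq0$ and that all later steps are ISTA steps. Then, for $k\ge2$,
\[
F(z_k)-F(z^*)\le\frac{q_0(v_0)+2L_0\|v_1\|_2+v_1\tran(\|B\|\I-A_0\tran S_0A_0)v_1}{2k}.
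\]
\end{corollary}

\begin{proof}
For $i\ge1$ we have $L_i=\Delta_i=0$ and $R_i=\|B\|\I-B$. Hence $\beta\ge0$ and $\alpha=v_1\tran(R_1-R_0)v_1$.
\end{proof}

\subsection{Interpretation}

\subsubsection{Relation to the printed statement}

The statement in \citet{MB17a,MB17b} assumes $R_i\succ0$, and its conclusion differs from \eqref{eq:rate} in exactly two places.
\begin{enumerate}
\item In $\alpha$, it has $R_{i-1}-R_i$ where we have $R_i-R_{i-1}$.
The sign is reversed in their proof when the quadratic terms are regrouped.
\item In $\beta$, it has $2(i+1)\Delta_i$ where we have $2i\Delta_i$.
The shift arises when their one-step bound on $F(z_{i+1})$ is applied to $F(z_i)$.
\end{enumerate}
Section~\ref{sec:examples} shows that either printed term alone makes the inequality false.
Every other term is kept, including the local constants $L_i$ and the full weight $i+1$ on $q_i(d_i)$.

The printed inequality follows from Theorem~\ref{thm:rate} whenever $R_0\succeq R_1\succeq\cdots$ and $\sum_{i<k}\Delta_i\le0$.
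One may also prefer to repair the index while leaving the printed $\beta$ untouched.
Summing \eqref{eq:first} gives $\sum_{i<k}\Delta_i\le F(z_0)-F(z_k)$.
So \eqref{eq:rate} holds with the printed $\beta$ once $(F(z_0)-F(z_k))/k$ is added to its right side.

\subsubsection{What the proof uses}

The proof never uses the convexity of the surrogate, the unitarity of $A_i$ or the form of the $\ell_1$ norm.
It applies to any convex $F$ with a minimizer, any locally Lipschitz functions in place of the $\delta_{A_i}$, and any symmetric $R_i$ with $R_{k-1}\succeq0$, provided that $z_{i+1}$ minimizes $F+P_i$.
The factorization serves only to make that minimization cheap.

\section{The gap for generic dictionaries}
\label{sec:generic}

We turn to the second theorem of \citet{MB17b}, where our $n,m,\varepsilon$ are written $p,K,\delta$.
Throughout this section, $m\ge2$ and $\kappa=\sqrt{m(m-1)/n}$.

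\begin{definition}
A dictionary is \emph{generic} if its columns $D_1,\dots,D_m$ are independent and uniform on the unit sphere of $\R^n$.
An $m\times m$ matrix belongs to $\mathcal E_\varepsilon$ if its columns are unit vectors, its diagonal is non-negative, and the off-diagonal part of each column has Euclidean norm less than $\varepsilon$.
\end{definition}

\subsection{The criterion}

Let $z$ stand for the next iterate, and let $v\ne0$ stand for the current error $z^*-z_k$.
Moreau and Bruna rate a factorization by adding the squared Frobenius norm of its residual, weighted by $\|v\|_2^2$, to the distortions at $z$ and $z^*$.
They hold the codes independent of $D$, and say that $A$ performs better than $\I$ if this criterion has a smaller expectation.
Accordingly, we set
\[
J(A)=\|v\|_2^2\min_{S\text{ diagonal}}\|A\tran SA-B\|_F^2+|\delta_A(z)|+|\delta_A(z^*)| .
\]
The absolute values are ours and can only make the comparison harder, since $\delta_\I=0$.
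We use $A\tran SA$, as in their definitions of the residual and of $S$.
Their estimates switch to $A^{-1}SA$, a variant treated in Appendix~\ref{app:inverse}.

As in the original, $J$ is a proxy for performance.
Matrices in $\mathcal E_\varepsilon$ need not be unitary and the best residual need not be positive semidefinite, so a smaller $J$ does not by itself guarantee a smaller cost $F$.

\subsection{Acceleration certificate}

\begin{theorem}\label{thm:certif}
Let $D$ be generic, and let $v\neq0$, $z$ and $z^*$ be fixed vectors such that
\begin{equation}\label{eq:cond}
\lambda(\|z\|_2+\|z^*\|_2)\le\kappa\|v\|_2^2 .
\end{equation}
For $0<t<1$, let $A=((1-t)\I+tB)^{1/2}$ be the positive definite square root.
Then $A\in\mathcal E_\varepsilon$ as soon as $t\sqrt{m-1}<\varepsilon$, and
\[
\E J(A)\le(1-t+t^2)\,\E J(\I)<\E J(\I).
\]
\end{theorem}

\begin{proof}
The matrix $C=B-\I$ has zero diagonal, so $J(\I)=\|v\|_2^2\|C\|_F^2$.
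Since $A\tran A=\I+tC$, the columns of $A$ are unit vectors, and the choice $S=\I$ leaves the residual $-(1-t)C$.
Applying $|\sqrt{1+s}-1|\le|s|$ to the eigenvalues $s>-1$ of $tC$ gives
\[
\|(A-\I)u\|_2\le t\|Cu\|_2\qquad\text{for all }u.
\]
For a canonical basis vector $u$ the right side is at most $t\sqrt{m-1}$, which proves that $A\in\mathcal E_\varepsilon$.
Moreover $|\delta_A(u)|\le\lambda\|(A-\I)u\|_1\le\lambda t\sqrt m\,\|Cu\|_2$, and so
\begin{equation}\label{eq:det}
J(A)\le(1-t)^2\|v\|_2^2\|C\|_F^2+\lambda t\sqrt m\,\big(\|Cz\|_2+\|Cz^*\|_2\big).
\end{equation}
Given $D_j$, the entries $C_{jl}=D_j\tran D_l$ with $l\ne j$ are independent and centred, with variance $1/n$.
Hence $\E\|C\|_F^2=\kappa^2$ and $m\,\E\|Cu\|_2^2=\kappa^2\|u\|_2^2$.
By Jensen's inequality and \eqref{eq:cond}, the expectation of \eqref{eq:det} is at most $\big((1-t)^2+t\big)\kappa^2\|v\|_2^2$.
\end{proof}

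\paragraph{Remark}
The original condition is $\lambda(\|z\|_1+\|z^*\|_1)\le\kappa\|v\|_2^2$, which implies \eqref{eq:cond}.
Random codes independent of $D$ are covered by conditioning, and their coordinates need not be i.i.d.

\subsection{Codes that depend on the dictionary}

In an actual run the codes are functions of $D$.
The original analysis does not cover this case, but \eqref{eq:det} does.

\begin{proposition}\label{prop:dependent}
Let $D$ be generic, and let $v\ne0$, $z$ and $z^*$ be random vectors, with arbitrary dependence on $D$, such that $\lambda(\|z\|_1+\|z^*\|_1)\le\kappa\|v\|_2^2$ almost surely.
For $0<t<2-\sqrt3$, the matrix $A$ of Theorem~\ref{thm:certif} satisfies
\[
\E\big[J(A)/\|v\|_2^2\big]<\E\big[J(\I)/\|v\|_2^2\big].
\]
\end{proposition}

\begin{proof}
Let $X_j=\sum_lC_{jl}^2$, so that $\|Cu\|_2\le\|u\|_1\max_j\sqrt{X_j}$ for all $u$.
Given $D_j$, the variable $X_j$ is a sum of $m-1$ independent terms with mean $1/n$ and second moment $3/(n(n+2))\le3/n^2$.
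It therefore has mean $\mu=(m-1)/n$ and variance at most $2\mu^2/(m-1)$, whence
\[
\E\max_jX_j\le\mu+\Big(\sum_j\operatorname{Var}X_j\Big)^{1/2}\le3\mu=3\kappa^2/m .
\]
Divide \eqref{eq:det} by $\|v\|_2^2$ and take expectations.
The result is at most $\big((1-t)^2+\sqrt3\,t\big)\kappa^2$, which is less than $\kappa^2=\E[J(\I)/\|v\|_2^2]$.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}

These examples can be checked by hand.
In all three, $n=1$, $m=2$, $x=0$ and $\lambda=1$, so that $z^*=0$ and $F(z^*)=0$.
The minimizer of \eqref{eq:surrogate} is then
\[
z_{i+1}=A_i\tran h_i\big(A_iz_i-S_i^{-1}A_iBz_i\big),
\]
where $h_i$ soft-thresholds coordinate $j$ at level $1/(S_i)_{jj}$.
All the iterates below lie in the kernel of $B$.

\paragraph{The sign in $\alpha$}
Take $D=(1\;\;1)$, $z_0=(1,-1)\tran$, $A_0=A_1=\I$, $S_0=3\I$ and $S_1=12\I$.
Both residuals are positive definite because $\|B\|=2$.
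All $L_i$ and $\Delta_i$ vanish, so the two versions of $\beta$ agree and are non-negative.
We find $z_1=\frac23z_0$, $q_0(v_0)=6$ and $v_1\tran(R_0-R_1)v_1=-8$.
With the printed sign, the bound for $k=2$ would give $F(z_2)\le-\frac12$, which is impossible.

\paragraph{The index in $\beta$}
Keep the same $D$, and take $k=1$, so that $\alpha=0$ with either sign. Let
\[
z_0=\frac15\begin{pmatrix}1\\-1\end{pmatrix},\qquad
A_0=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad S_0=3\I .
\]
Then $R_0\succ0$ and $A_0z_0=(0,\sqrt2/5)\tran$.
As $\sqrt2/5<1/3$, we get $z_1=0=z^*$.
Thus $v_1=0$, $d_0=v_0$ and $\Delta_0=(2-\sqrt2)/5>0$.
With the printed index, the bound would read $0\le-\Delta_0$.
The corrected bound \eqref{eq:rate} holds with equality.

\paragraph{One adapted step}
The published corollary also needs correcting.
When $A_0=\I$ and the later steps are ISTA steps, it claims that $F(z_k)-F(z^*)\le(q_0(v_0)+q_0(v_1))/(2k)$.
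Take $D=(1\;\;0)$, $S_0=\operatorname{diag}(2,\frac1{10})$ and $z_0=(0,20)\tran$.
Then $z_1=(0,10)\tran$ and $z_5=(0,6)\tran$.
So $F(z_5)=6$, while the claimed bound is $(40+10)/10=5$.
Corollary~\ref{cor:one} is a valid replacement.

\section{Conclusions}

Once a sign and an index are corrected, the convergence theorem of Moreau and Bruna follows from the convexity of $F$ and two evaluations of the inequality that defines each iterate.
Their certificate for generic dictionaries follows from one explicit factorization and a second moment.
Both results keep their original scope: the first is an upper bound along the trajectory, and the second compares values of a proxy.
Neither shows that training finds a good factorization.

\begin{thebibliography}{10}

\bibitem[Bansal and Gupta(2019)]{BG19}
N.~Bansal and A.~Gupta.
Potential-function proofs for gradient methods.
\emph{Theory of Computing}, 15(4):1--32, 2019. arXiv:1712.04581.

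\bibitem[Beck and Teboulle(2009)]{BT09}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem[Berg Thomsen et~al.(2026)]{BUGDT26}
D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut and A.~Taylor.
Finding simple proofs for first-order optimization.
arXiv:2607.08753, 2026.

\bibitem[Gregor and LeCun(2010)]{GL10}
K.~Gregor and Y.~LeCun.
Learning fast approximations of sparse coding.
In \emph{International Conference on Machine Learning}, 2010.

\bibitem[Ledoit and Wolf(2004)]{LW04}
O.~Ledoit and M.~Wolf.
A well-conditioned estimator for large-dimensional covariance matrices.
\emph{Journal of Multivariate Analysis}, 88(2):365--411, 2004.

\bibitem[Li et~al.(2022)]{LSY22}
B.~Li, B.~Shi and Y.-X.~Yuan.
Proximal subgradient norm minimization of ISTA and FISTA.
arXiv:2211.01610, 2022.

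\bibitem[Mairal(2013)]{Mai13}
J.~Mairal.
Optimization with first-order surrogate functions.
In \emph{International Conference on Machine Learning}, 2013. arXiv:1305.3120.

\bibitem[Moreau and Bruna(2017a)]{MB17a}
T.~Moreau and J.~Bruna.
Understanding trainable sparse coding via matrix factorization.
In \emph{International Conference on Learning Representations}, 2017. arXiv:1609.00285.

\bibitem[Moreau and Bruna(2017b)]{MB17b}
T.~Moreau and J.~Bruna.
Understanding the Learned Iterative Soft Thresholding Algorithm with matrix factorization.
arXiv:1706.01338, 2017.

\bibitem[Schmidt et~al.(2011)]{SLB11}
M.~Schmidt, N.~Le~Roux and F.~Bach.
Convergence rates of inexact proximal-gradient methods for convex optimization.
In \emph{Advances in Neural Information Processing Systems}, 2011. arXiv:1109.2415.

\end{thebibliography}

\appendix

\section{The certificate with an inverse in place of the transpose}
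\label{app:inverse}

The lemma in \citet[Section~3.1]{MB17b} takes $S_{jj}=(A\tran BA)_{jj}$.
It asserts that the expectation of $\inf_{A\in\mathcal E_\varepsilon}\|A^{-1}SA-B\|_F^2$ falls below $\kappa^2$ by an amount of order $\varepsilon$.
This is not correct.
For fixed $m$, both $A-\I$ and $S-\I$ are $O(\varepsilon)$, uniformly in $D$ and $A$, so
\[
A^{-1}SA=\I+A^{-1}(S-\I)A=S+O(\varepsilon^2).
\]
Since $\|S-B\|_F\ge\|C\|_F$, where $C=B-\I$, the expectation is at least $\kappa^2-O(\varepsilon^2)$.
A first-order gain therefore requires the transpose, as in Theorem~\ref{thm:certif}.

For $m\ge4$ and fixed codes, the existence of a better matrix remains true with the inverse, even without condition \eqref{eq:cond}.
Let $A$ be a rotation by a small non-zero angle in a plane orthogonal to $z$ and $z^*$.
Then $A\in\mathcal E_\varepsilon$, $A^{-1}=A\tran$ and $\delta_A(z)=\delta_A(z^*)=0$.
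The best $S$ is the diagonal of $ABA\tran$, which gives
\[
J(\I)-J(A)=\|v\|_2^2\sum_{r}(r\tran Cr)^2,
\]
where $r\tran$ runs over the rows of $A$.
The entries $C_{jl}$ with $j<l$ are centred and uncorrelated, so $\E(r\tran Cr)^2=\frac4n\sum_{j<l}r_j^2r_l^2$.
Some row of $A$ has two non-zero entries, and therefore $\E J(A)<\E J(\I)$.
This rotation requires knowledge of $z^*$, whereas the matrix of Theorem~\ref{thm:certif} is computed from the dictionary alone.

\end{document}
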